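\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[1]{\langle #1\rangle}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\cS{\mathcal S}\def\cK{\mathcal K}\def\cP{\mathcal P}\def\cN{\mathcal N}
\def\sC{\mathsf C}\def\sD{\mathsf D}\def\sT{\mathsf T}
\def\eps{\varepsilon}

\title{No Fixed Prior Is Stable for Bayesian Learning\\ of Kernels in Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a kernel in an operator is a linear inverse problem whose forward map is built from the input data. Chada, Lang, Lu and Wang proposed a data-adaptive prior for it, because a fixed Gaussian prior is unstable in the small noise limit when an error enters the null space of the normal operator. An exactly computed likelihood has no such error, so one may ask whether adaptivity is needed at all. We prove that it is. For the nonlocal diffusion operator, every non-degenerate prior with a mean, Gaussian or not, has a posterior that escapes to infinity along a sequence of noise levels for Baire-generic continuous data. This happens although the model is exact and the kernel is identifiable. For Gaussian priors, even an oracle choice of the scale fails on a dense set of data. For a prior with Cameron--Martin space $H^s$ and a kernel in $H^t$, $t<s$, the worst growth of the posterior mean at noise level $\sigma$ is $\sigma^{-(1-t/s)}$, up to logarithms. Finally, every non-degenerate Gaussian prior is also unstable for the integral operator.
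\end{abstract}

\noindent\textbf{Keywords}: Data-adaptive prior, kernels in operators, small noise limit, posterior inconsistency\\
\textbf{2020 Mathematics Subject Classification}: 62F15, 62G20, 47A52

\tableofcontents

\section{Introduction}

A nonlocal model is specified by its kernel, and in peridynamics, nonlocal diffusion and particle systems the kernel must often be inferred from input-output pairs. This is an ill-posed linear inverse problem with a special feature: the forward map is assembled from the inputs, so it changes with each dataset.

Chada, Lang, Lu and Wang \cite{CLLW} judge a prior for this problem by whether its posterior mean has a limit as the noise vanishes. Their data-adaptive RKHS prior passes this test \cite[Theorem 4.2]{CLLW}, while a fixed non-degenerate Gaussian prior can fail it \cite[Propositions 3.2--3.3]{CLLW}. The failure is proved under three hypotheses. The normal operator has finite rank, it commutes with the prior covariance, and the right side of the normal equation has a component in its null space.

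The last hypothesis requires a mismatch in the computation, since the range of an adjoint is orthogonal to the null space; see \cite[Proposition 5.7]{CLLW} for matrices. One might therefore hope to improve the stability theorem by dropping the adaptivity. With an exact likelihood, some well-designed fixed prior, perhaps a hierarchical one, could be stable for all data. This study shows that no such prior exists, and it determines how fast the standard priors can diverge.

\subsection{Problem setup}

Let $\Omega=[0,1]$ and $\cS=[-1,1]$. For an input $v\in C(\Omega)$ and a kernel $\phi$ on $\cS$, set
\[
\sD_v\phi(y)=\int_0^1\phi(y-x)[v(y)-v(x)]\,dx,\qquad
\sC_v\phi(y)=\int_0^1\phi(y-x)v(x)\,dx,\qquad y\in\Omega.
\]
These are the nonlocal operator and the integral operator of \cite[Examples 2.3 and 2.2]{CLLW}. With $\sT=\sC_1$, we have $\sD_v\phi=v\,\sT\phi-\sC_v\phi$.

Given continuous inputs $u^1,\dots,u^N$, we observe
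\begin{equation}\label{model}
f=A\phi_*+\sigma\dot W,\qquad A\phi=(\sD_{u^1}\phi,\dots,\sD_{u^N}\phi),
\end{equation}
where $\dot W$ is Gaussian white noise on $L^2(\Omega)^N$. There is no model error and no discretization. In Sect.~\ref{sec:integral} we replace $\sD$ by $\sC$.

Let $\Omega_r=\Omega\cap(\Omega+r)$, which has length $w(r)=1-|r|$. As in \cite{CLLW}, errors are measured with the exploration measure, which we do not normalize:
\[
\rho(r)=\sum_{k=1}^N\int_{\Omega_r}|u^k(y)-u^k(y-r)|\,dy,\qquad \|\phi\|_\rho^2=\int_\cS\phi^2\rho\,dr .
\]
A fixed prior is a Borel probability measure on $X=L^2(\cS,w\,dr)$. This space contains $L^2(\cS)$ and maps continuously into $L^2_\rho$ for all inputs. The prior is \emph{non-degenerate} if its support is $X$.

\subsection{Main results: adaptivity cannot be removed}

Table \ref{tab} lists the results. On every dataset in the table, the data-adaptive prior recovers the identifiable part of the kernel.

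\begin{table}[h]
\centering\small
\caption{The posterior mean in the small noise limit of an exact model.}\label{tab}
\begin{tabular}{llll}
\toprule
Prior & Operator and data & Behavior & Theorem\\
\midrule
Any non-degenerate, with a mean & $\sD$, generic & unbounded & \ref{thm:all}\\
Gaussian, oracle scale & $\sD$, dense & divergent or biased & \ref{thm:oracle}\\
Gaussian of order $s$, $\phi_*\in H^t$ & $\sD$, worst case & $\sigma^{-(1-t/s)+o(1)}$ & \ref{thm:rate}\\
Any non-degenerate Gaussian & $\sC$, generic & unbounded & \ref{thm:int}\\
\bottomrule
\end{tabular}
\end{table}

The mechanism is demodulation. When an input and the kernel oscillate at the same very high frequency, $\sC_u\phi_*$ contains a signal at that frequency. A fixed prior is nearly carried by a compact set, so it cannot afford the oscillation in the kernel. The posterior explains the signal through the other term $u\,\sT\phi$ instead. This requires an inversion of $\sT$, which is ill-posed.

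Sect.~\ref{sec:setting} collects facts on the posteriors. Sect.~\ref{sec:mod} builds the modulated inputs, and Sect.~\ref{sec:risk} uses them to prove the first two theorems. Sect.~\ref{sec:examples} treats the rate and the integral operator, and Sect.~\ref{sec:conc} concludes.

\subsection{Related work}

\paragraph{Learning kernels in operators.} Lang and Lu \cite{LL} and Wang, Lu and Yu \cite{WLY} obtain small noise rates for penalties that are powers of the normal operator, and \cite{ZWL} gives minimax rates in the associated spaces. The negative result in \cite{LL}, like the one in \cite{CLLW}, assumes finite rank and a perturbation in the null space. These are the closest earlier results.

\paragraph{Priors linked to the forward map.} Posterior contraction is known when the prior commutes with the normal operator \cite{KVZ}, or is tied to it by a basis or a link condition \cite{ALS,Ray,Mathe}. Link conditions also make an oversmoothing Tikhonov penalty harmless \cite{Nat,HP}. In kernel learning, the data decide whether such a condition holds.

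\paragraph{Inconsistency and divergence.} Freedman \cite{Free} introduced the category argument for posterior inconsistency. His theorem concerns a generic prior, and his model also has priors that are consistent everywhere. Vollmer \cite{Voll} gives an inconsistent example for inverse problems with a specially built prior. Seidman \cite{Seid} constructs an operator for which least squares on prescribed subspaces diverges. The idea that unresolved components can corrupt the resolved ones goes back to that example. Here the prior is arbitrary, the form of the operator is prescribed, and only one input and the kernel vary.

\section{The posteriors and their small noise limits}\label{sec:setting}

We write $\|\cdot\|$ and $\ip{\cdot,\cdot}$ for the norm and inner product of $X$ on kernels, and of $L^2(\Omega)$ or $L^2(\Omega)^N$ on inputs and outputs. Adjoints refer to these spaces, and $L=A^*A$. Thus
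\begin{equation}\label{adj}
\sD_v^*z(r)=\frac1{w(r)}\int_{\Omega_r}z(y)[v(y)-v(y-r)]\,dy ,
\end{equation}
and similarly for $\sC_v^*$. These operators are Hilbert--Schmidt. If the inputs are bounded by $B$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{basic}
\|\sC_v\|\le\|v\|_\infty,\quad \|\sD_v\|\le2\|v\|_\infty,\qquad \|A\phi\|^2\le 2B\|\phi\|_\rho^2\le4B^2N\|\phi\|^2 .
\end{equation}

\subsection{Fixed priors}

The posterior of a prior $\pi$ is
\[
\pi_\sigma(d\phi)\propto\exp\big(\sigma^{-2}\ip{f,A\phi}-\tfrac12\sigma^{-2}\|A\phi\|^2\big)\pi(d\phi).
\]
The likelihood ratio of $\phi$ to $\phi_*$ has expectation one. Hence, if $\int\|\phi\|\,d\pi<\infty$, the posterior mean $\mu_\sigma$ exists almost surely.

Let $Q$ be a positive, injective, trace-class operator on $X$. Its Cameron--Martin space $H_Q=Q^{1/2}X$, with norm $|\cdot|_Q$, is dense in $X$, and its closed balls are compact in $X$. Put $S=Q^{1/2}LQ^{1/2}$. The prior $\cN(0,\lambda Q)$ has posterior mean
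\[
\mu_{\alpha,\sigma}=Q^{1/2}(S+\alpha)^{-1}Q^{1/2}A^*f,\qquad\alpha=\sigma^2/\lambda .
\]
We use this formula for all $\alpha>0$ and $\sigma\ge0$. It implies
\begin{equation}\label{normal}
\ip{Ah,A\mu_{\alpha,\sigma}}+\alpha\ip{h,\mu_{\alpha,\sigma}}_Q=\ip{Ah,f},\qquad h\in H_Q.
\end{equation}
For $\lambda=1$, the function $\bar\mu_\sigma=\E\mu_\sigma$ minimizes $\|A(\phi-\phi_*)\|^2+\sigma^2|\phi|_Q^2$. Also $\sigma^2S(S+\sigma^2)^{-2}\le1/4$. Therefore
\begin{equation}\label{apriori}
|\bar\mu_\sigma|_Q\le\|A\phi_*\|/\sigma,\qquad \E\|\mu_\sigma-\bar\mu_\sigma\|^2\le\tfrac14\operatorname{Tr}Q .
\end{equation}
So $\bar\mu_\sigma$ governs any divergence. It cannot exceed the order $\sigma^{-1}$, whereas a null space error gives the order $\sigma^{-2}$ in \cite[Proposition 3.2]{CLLW}.

\subsection{The data-adaptive prior}

Let $\mathcal L$ be the normal operator of $A$ in $L^2_\rho$. It is trace-class \cite[Lemma A.1]{CLLW}. Let $\lambda_i$ be its positive eigenvalues, $P_H$ the projection onto the closed span of their eigenfunctions, and $\phi_{*,i}$ the coefficients of $\phi_*$. For fixed $\lambda_*>0$, the prior $\cN(0,\lambda_*^{-1}\mathcal L)$ of \cite{CLLW} has a posterior mean $\mu^{\mathcal D}_\sigma$ with
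\[
\E\|\mu_\sigma^{\mathcal D}-P_H\phi_*\|_\rho^2=\sum_i\frac{\sigma^4\lambda_*^2\phi_{*,i}^2+\sigma^2\lambda_i^3}{(\lambda_i^2+\sigma^2\lambda_*)^2}\longrightarrow0\quad\text{as }\sigma\to0.
\]
Indeed, the $i$-th term tends to zero and is at most $\phi_{*,i}^2+\lambda_i/(4\lambda_*)$. This routine computation (compare \cite{LL}) applies to all continuous inputs and to both operators.

\section{Modulated inputs}\label{sec:mod}

The following assumption is in force in this section and the next.

\begin{assumption}\label{ass}
We have $N\ge2$. The inputs $u^1,\dots,u^{N-1}\in C^1(\Omega)$ are fixed, and their contribution $\rho_0$ to $\rho$ is positive almost everywhere. The last input $u=u^N$ and the kernel form a \emph{pair} $(u,\phi_*)$ in $\mathcal Z=C(\Omega)\times C(\cS)$, normed by the larger supremum norm.
\end{assumption}

\begin{example}[An identifiable design]\label{ex}
Take $N=3$, $u^1(x)=x$ and $u^2(x)=x^2$. Then $\rho_0(r)\ge|r|(1-|r|)$. If $\phi\in L^2_\rho$ and $A\phi=0$, then $\sT(r\phi)=\sT(r^2\phi)=0$. Differentiation gives $y^j\phi(y)=(y-1)^j\phi(y-1)$ for $j=1,2$ and almost every $y\in\Omega$, so $\phi=0$. Hence the whole kernel is identifiable for every $u$.
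\end{example}

We write $A_u$ and $L_u$ to display the last input. We fix $B\ge1$ and consider only inputs and true kernels bounded by $B$. In this section, constants $C$ depend only on $B$ and $N$. For $K,\omega\ge1$, define
\begin{gather*}
g_K(y)=\sin2Ky,\qquad h_K=g_K'\mathbf 1_{[0,1]},\qquad \psi_{K,\omega}(r)=\cos Kr\cos\omega r,\\
v_{K,\omega}(x)=a_1(x)\cos\omega x+a_2(x)\cos2\omega x,
\end{gather*}
where $a_1(x)=\cos(Kx-\pi/4)$ and $a_2(x)=\sin(Kx-\pi/4)$. Note that $\sT h_K=g_K$ and $\|h_K\|_\infty\le2K$. Each carrier in $v_{K,\omega}$ is modulated, but their total power $a_1^2+a_2^2$ is constant.

We call $K$ \emph{$\tau$-quiet for $U$} if $\|L_Uh_K\|<\tau$ and $\|A_Uh_K\|_\infty<2B+3$.

\begin{lemma}[Demodulation]\label{lem:demod}
Let $\tau>0$ and $0<\eta\le1$.
\begin{itemize}
\item[(a)] If $U\in C^1(\Omega)$, every large $K$ is $\tau$-quiet for $U$.
\item[(b)] Fix $U\in C(\Omega)$, $K$ and $K'$, and let $u=U+\eta v_{K,\omega}$. As $\omega\to\infty$, we have $\|A_uh_{K'}\|_\infty\le\|A_Uh_{K'}\|_\infty+2+o(1)$ and, in $X$,
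\[
L_uh_{K'}=L_Uh_{K'}+\frac{\eta^2}2\big[\sT^*g_{K'}-c_1\cos\omega r-c_2\cos2\omega r\big]+o(1),
\]
where $c_j(r)=w(r)^{-1}\int_{\Omega_r}g_{K'}(y)a_j(y)a_j(y-r)\,dy$.
\item[(c)] Fix $U\in C^1(\Omega)$ and $K$. Every large $K'$ is $\tau$-quiet for $U+\eta v_{K,\omega}$ once $\omega$ is large enough, depending on $K'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $v\in C^1(\Omega)$, integration by parts gives
\[
\sD_vh_K(y)=g_K(y)[v(y)-v(0)]-\int_0^yg_K(y-x)v'(x)\,dx .
\]
The integral tends to zero uniformly by the Riemann--Lebesgue lemma. Thus $\limsup_K\|A_Uh_K\|_\infty\le2B$ and $A_Uh_K\to0$ weakly. As $A_U^*$ is compact, $\|L_Uh_K\|\to0$.

(b) Write $h=h_{K'}$, $g=g_{K'}$ and $v=v_{K,\omega}$. Since $\sC_vh\to0$ uniformly, we have $\sD_uh=\sD_Uh+\eta gv+o(1)$ uniformly. This gives the first claim.

Now apply $\sD_u^*=\sD_U^*+\eta\sD_v^*$. By \eqref{adj}, all terms are bounded uniformly in $r$ and $\omega$, so it suffices to argue for each fixed $r\in(-1,1)$. The cross terms $\sD_U^*(gv)$ and $\sD_v^*\sD_Uh$ tend to zero by the Riemann--Lebesgue lemma. Up to terms that oscillate in $y$ with frequency at least $\omega$,
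\[
v(y)^2=\tfrac12,\qquad v(y)v(y-r)=\tfrac12\sum_{j=1}^2a_j(y)a_j(y-r)\cos j\omega r .
\]
Inserting these into $\sD_v^*(gv)$ gives the formula.

(c) With $K$ fixed and $K'\to\infty$, the functions $L_Uh_{K'}$, $\sT^*g_{K'}$, $c_1$ and $c_2$ tend to zero in $X$. Also $\limsup\|A_Uh_{K'}\|_\infty\le2B$. Apply (b).
\end{proof}

For $K'=K$, the functions $c_j$ are not small. The normal operator then maps $h_K$ to an almost pure high-frequency oscillation. This oscillation detects the true kernel but hardly sees a given compact set.

\begin{definition}
A function $h$ \emph{$(\gamma,\theta)$-separates} a pair $(u,\phi_*)$ from $\cK\subset X$ if
\[
\ip{Ah,A\phi_*}\ge\gamma,\qquad |\ip{Ah,A\phi}|\le\theta(1+\|\phi\|_\rho)\quad\text{for all }\phi\in\cK,
\]
where $A$ and $\rho$ are built with the last input $u$.
\end{definition}

\begin{proposition}[Separation from compact sets]\label{prop:sep}
Let $0<\eta\le1$, $\gamma=\eta^3/64$ and $\theta>0$. There are $\tau\in(0,1)$ and $K_0$, depending only on $\eta,\theta,B$ and the fixed inputs, with the following property. Let $(U,\Phi)\in\mathcal Z$, let $K\ge K_0$ be $\tau$-quiet for $U$, and let $\cK\subset X$ be compact. Then, for all large $\omega$, the function $h_K$ $(\gamma,\theta)$-separates from $\cK$ every pair within distance $\tau/K$ of
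\[
(U+\eta v_{K,\omega},\ \Phi-\eta\psi_{K,\omega}).
\]
\end{proposition}

\begin{proof}
Take $K_0$ so that $\|\sT^*g_K\|\le\tau$ for $K\ge K_0$. A change of size $\tau/K$ in the input changes $A_uh_K$ by at most $4\tau$ in supremum norm, and $L_uh_K$ by at most $C\tau$ in $X$. By Lemma \ref{lem:demod}(b) with $K'=K$, every pair in question therefore satisfies, for large $\omega$,
\[
\|Ah_K\|_\infty\le C,\qquad Lh_K=p+q_\omega,\qquad\|p\|\le C\tau,\qquad q_\omega=-\frac{\eta^2}2\sum_{j=1}^2c_j\cos j\omega r .
\]
The functions $q_\omega$ are bounded by $1$ and tend weakly to zero. Hence, as $\omega\to\infty$,
\[
\ip{Lh_K,\phi_*}\ge\frac{\eta^3}4\ip{c_1,\cos Kr}-C\tau-o(1).
\]
Since $2a_1(y)a_1(y-r)=\cos Kr+\sin(2Ky-Kr)$, we have $wc_1=\frac14w\cos Kr+O(1/K)$. So the first term on the right is $\eta^3/32+O(1/K)$. This proves the first inequality of separation when $\tau$ is small and $K_0$ is large.

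For the second inequality, let $\Sigma=\{\rho_0\ge\delta\}$. By \eqref{adj}, $w|Lh_K|\le\|Ah_K\|_\infty\rho$. Use this bound outside $\Sigma$, and $\|\phi\mathbf 1_\Sigma\|\le\delta^{-1/2}\|\phi\|_\rho$ on $\Sigma$. We obtain
\[
|\ip{Lh_K,\phi}|\le C\big(|\cS\setminus\Sigma|^{1/2}+\tau\delta^{-1/2}\big)\|\phi\|_\rho+|\ip{q_\omega,\phi\mathbf 1_\Sigma}| .
\]
By Assumption \ref{ass}, we can choose $\delta$ and then $\tau$ so that the coefficient of $\|\phi\|_\rho$ is at most $\theta$. The last term tends to zero uniformly on the compact set $\cK$.
\end{proof}

\section{The risk in an arbitrary fixed prior}\label{sec:risk}

\subsection{Every non-degenerate prior is unstable}

We treat whole families of priors at once. Compactness of a family refers to the Wasserstein-1 metric on probability measures on $X$ with a finite first moment.

\begin{theorem}[No fixed prior is stable]\label{thm:all}
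Suppose that Assumption \ref{ass} holds. Let $\cP$ be a countable union of compact families of non-degenerate priors. For every pair $(u,\phi_*)$ in a dense $G_\delta$ subset of $\mathcal Z$, there is a sequence $\sigma_j\to0$ such that, for each $\pi\in\cP$, almost surely
\[
\|\mu_{\sigma_j}\|_\rho\to\infty\qquad\text{and}\qquad\pi_{\sigma_j}\{\phi:\|\phi\|_\rho\le j\}\to0 .
\]
\end{theorem}

The proof rests on a lemma that does not use the form of $A$. It combines a pigeonhole argument over nested compact sets with the testing method of Schwartz \cite{Sch}, in its form for misspecified convex models \cite{KV}.

\begin{lemma}[Fitting one statistic within a compact set]\label{lem:post}
Let $\cP$ be a compact family of non-degenerate priors. Let $h\in X$, $\gamma,\eps\in(0,1)$ and $M\ge1$. There is a compact convex set $\cK\ni0$ with the following property. Suppose that
\[
\|A\|,\ \|Ah\|,\ \|A\phi_*\|\le M,\qquad\ip{Ah,A\phi_*}\ge\gamma,
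\]
and put $G=\{\phi\in\cK:\ip{Ah,A\phi}\ge\gamma/2\}$. Then there is $\sigma\in(0,\eps)$ such that, for each $\pi\in\cP$,
\[
\P\Big(\int_{X\setminus G}(1+\|\phi\|)\,d\pi_\sigma\le\eps\Big)\ge1-\eps .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: nested compact sets.} The family $\cP$ is tight and has uniformly integrable first moments \cite[Proposition 7.1.5]{AGS}. So $\sup_\pi\int_{X\setminus\cK'}(1+\|\phi\|)d\pi$ can be made arbitrarily small with $\cK'$ compact. The mass of an open set is lower semicontinuous in $\pi$. By a finite cover, the masses $\pi(\mathrm{Ball}(\phi,\beta))$ thus have a positive lower bound when $\beta>0$ is fixed, $\pi\in\cP$, and $\phi$ ranges over a compact set.

Put $\kappa=\gamma^2/(128M^2)$ and $\beta=\kappa/(32M^2)$, and fix an integer $n\ge M^2/\beta^2$. Let $\bar\sigma\in(0,\eps)$ be a threshold, specified below, that depends only on $\eps,\gamma,M$ and $m_1=\sup_\pi\int(1+\|\phi\|)d\pi$. Start from $\cK_0=\{0\}$. Given $\cK_i$, choose $s_i\in(0,\bar\sigma)$ with
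\[
\pi(\mathrm{Ball}(\phi,\beta))\ge e^{-\kappa/(8s_i^2)},\qquad\phi\in\cK_i,\ \pi\in\cP .
\]
Then choose a compact convex set $\cK_{i+1}\supset\cK_i\cup(\cK_i+\beta h)$ with
\[
\int_{X\setminus\cK_{i+1}}(1+\|\phi\|)\,d\pi\le e^{-(M^2+\kappa)/s_i^2},\qquad\pi\in\cP .
\]
Set $\cK=\cK_{2n}$. None of these choices involves $A$ or $\phi_*$.

\emph{Step 2: the noise level.} Let $\phi_i$ minimize $\ell(\phi)=\|A(\phi-\phi_*)\|^2$ over $\cK_i$. The minima decrease within $[0,M^2]$, so $\ell(\phi_i)-\ell(\phi_{i+2})\le\beta^2$ for some $i\le2n-2$. Put $\sigma=s_i$, $\bar\phi=\phi_{i+1}$ and $b=A(\phi_*-\bar\phi)$. Then $\|b\|\le M$, and convexity gives
\begin{equation}\label{convex}
\ip{A(\phi-\bar\phi),b}\le0,\qquad\phi\in\cK_{i+1}.
\end{equation}
It follows that $\|A(\phi_i-\bar\phi)\|^2\le\ell(\phi_i)-\ell(\bar\phi)\le\beta^2$. Since $\bar\phi+\beta h\in\cK_{i+2}$, we also have $\ell(\bar\phi+\beta h)\ge\ell(\bar\phi)-\beta^2$. Expanding the square yields $\ip{Ah,b}\le\beta M^2\le\gamma/4$. Hence
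\begin{equation}\label{fit}
\ip{Ah,A\bar\phi}\ge3\gamma/4 .
\end{equation}

\emph{Step 3: the posterior.} We have $\pi_\sigma\propto\Lambda\pi$, where
\[
\Lambda(\phi)=\exp\Big(\frac{\ip{d,b}}{\sigma^2}-\frac{\|d\|^2}{2\sigma^2}+\frac{\ip{\dot W,d}}\sigma\Big),\qquad d=A(\phi-\bar\phi).
\]
On $\mathrm{Ball}(\phi_i,\beta)$ we have $\|d\|\le2M\beta$, so $\ip{d,b}-\|d\|^2/2\ge-\kappa/8$. Jensen's inequality on this ball gives $\int\Lambda\,d\pi\ge\exp(-\kappa/(4\sigma^2)+\Gamma/\sigma)$, where $\Gamma$ is a centered Gaussian variable with variance at most $1$. Thus
\begin{equation}\label{denom}
\P\Big(\int\Lambda\,d\pi<e^{-\kappa/(2\sigma^2)}\Big)\le e^{-\kappa^2/(32\sigma^2)} .
\end{equation}

Consider the event
\[
F=\{\ip{\dot W,Ah}\ge-\gamma/(8\sigma)\}\cap\{\Lambda(\phi_*)\le e^{M^2/\sigma^2}\}.
\]
Its complement has probability at most $e^{-\kappa/\sigma^2}+e^{-M^2/(8\sigma^2)}$. If $\phi\in\cK_{i+1}\setminus G$, then $\ip{Ah,d}\le-\gamma/4$ by \eqref{fit}. The Cameron--Martin formula and \eqref{convex} then give
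\[
\E[\mathbf 1_F\Lambda(\phi)]\le\P\big(\ip{\dot W+d/\sigma,Ah}\ge-\gamma/(8\sigma)\big)\le e^{-\kappa/\sigma^2}.
\]
For $\phi\notin\cK_{i+1}$, we use $\E[\Lambda(\phi)/\Lambda(\phi_*)]=1$ to get $\E[\mathbf 1_F\Lambda(\phi)]\le e^{M^2/\sigma^2}$. Therefore
\[
\E\Big[\mathbf 1_F\int_{X\setminus G}(1+\|\phi\|)\Lambda\,d\pi\Big]\le(m_1+1)e^{-\kappa/\sigma^2}.
\]
By Markov's inequality, the quantity in brackets exceeds $e^{-3\kappa/(4\sigma^2)}$ with probability at most $(m_1+1)e^{-\kappa/(4\sigma^2)}$. Outside this event, $F^c$ and the event in \eqref{denom}, the posterior integral is at most $e^{-\kappa/(4\sigma^2)}$. Choose $\bar\sigma$ so that this bound and the total probability of the three events are at most $\eps$ whenever $\sigma<\bar\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Write $\cP$ as an increasing union of compact families $\cP_j$. Consider the pairs for which some $\sigma<2^{-j}$ satisfies
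\[
\P\big(\|\mu_\sigma\|_\rho\ge j\ \text{ and }\ \pi_\sigma\{\|\phi\|_\rho\le j\}\le2^{-j}\big)\ge1-2^{-j}\quad\text{for all }\pi\in\cP_j .
\]
Let $O_j$ be the interior of this set. By Baire's theorem and the Borel--Cantelli lemma, it suffices to show that $O_j$ is dense.

Fix $(U,\Phi)\in\mathcal Z$ with $U\in C^1$, and fix $0<\eta\le1$. Take $B$ to exceed by $3$ the norms of this pair and of the fixed inputs. Put $\gamma=\eta^3/64$, $\theta=\gamma/(4j+8)$ and $\eps=\min\{2^{-j},(2BN)^{-1/2}\}$. Take $\tau$ and $K_0$ from Proposition \ref{prop:sep}, and choose $K\ge K_0$ that is $\tau$-quiet for $U$. By \eqref{basic}, one number $M\ge1$ bounds $\|A\|$, $\|Ah_K\|$ and $\|A\phi_*\|$ for all pairs bounded by $B$.

Let $\cK$ be given by Lemma \ref{lem:post} for $\cP_j$ and $h=h_K$. Proposition \ref{prop:sep} provides a ball of pairs, centered within $2\eta$ of $(U,\Phi)$, that $h_K$ separates from $\cK$.

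For a pair in this ball, every $\phi\in\cK$ with $\ip{Ah_K,A\phi}\ge\gamma/4$ has $\|\phi\|_\rho\ge j+1$. This applies to all of $G$. On the event in Lemma \ref{lem:post}, it also applies to $\mu'=\int_G\phi\,d\pi_\sigma$, because $\pi_\sigma(G)\ge1/2$ and $\cK$ is closed, convex and contains $0$. Finally, $\|\mu_\sigma-\mu'\|_\rho\le\sqrt{2BN}\,\eps\le1$. So the center of the ball lies in $O_j$.
\end{proof}

\begin{remark}[How much adaptivity is needed]
The exceptional pairs are common to all $\pi\in\cP$. Hence the theorem covers any rule that selects a prior from $\cP$ after seeing the inputs. For instance, it is not enough to choose the smoothness, length scale and amplitude of a Mat\'ern prior as functions of the inputs. In Example \ref{ex}, the first two inputs already determine the kernel, and the third, which causes the divergence, can be arbitrarily small.
\end{remark}

\subsection{No choice of scale repairs a Gaussian prior}

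Proposition 3.3 of \cite{CLLW} considers scales $\lambda$ that are powers of the noise level. Without its three hypotheses, we rule out every choice of scale, including the L-curve and an oracle that knows $\phi_*$. This requires divergence as $\alpha\to0$, and not just along a sequence.

\begin{theorem}[Divergence or bias at every scale]\label{thm:oracle}
Suppose that Assumption \ref{ass} holds, and let $\cN(0,Q)$ be non-degenerate. The following statements hold for a dense set of pairs in $\mathcal Z$.
\begin{itemize}
\item[(a)] For every $M$, $\displaystyle\lim_{\alpha_0\to0}\ \sup_{0\le\sigma\le1}\P\Big(\inf_{0<\alpha\le\alpha_0}\|\mu_{\alpha,\sigma}\|_\rho\le M\Big)=0$.
\item[(b)] For $\psi=\phi_*$ and for $\psi=P_H\phi_*$, the oracle error $\inf_{\alpha>0}\|\mu_{\alpha,\sigma}-\psi\|_\rho$ converges in probability to a positive constant as $\sigma\to0$.
\end{itemize}
\end{theorem}

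\begin{proof}
Fix $(U_0,\Phi_0)\in\mathcal Z$ with $U_0\in C^1$, fix $0<\eta_1\le1/4$, and take $B$ as in the previous proof. The quantity
\[
Z(\alpha)=\alpha|\mu_{\alpha,\sigma}|_Q=\|\alpha(S+\alpha)^{-1}Q^{1/2}A^*f\|
\]
is nondecreasing in $\alpha$. Let $q_i$ be the eigenvalues of $Q$ in decreasing order. Those of $S$ are at most $\|A\|^2q_i$. So, for all pairs bounded by $B$ and all $\sigma\le1$,
\[
\E Z(\alpha)^2\le \zeta(\alpha)^2:=C\alpha+\sum_i\min\{\alpha,Cq_i\},
\]
with $C=C(B,N)$. Note that $\zeta(\alpha)\to0$ as $\alpha\to0$.

\emph{Construction.} We build pairs
\[
(U_k,\Phi_k)=(U_{k-1}+\eta_kv_{K_k,\omega_k},\ \Phi_{k-1}-\eta_k\psi_{K_k,\omega_k}).
\]
Whenever $\eta_k$ has been chosen, put $\gamma_k=\eta_k^3/64$ and $\theta_k=\gamma_k/k^3$. Proposition \ref{prop:sep} then supplies $\tau_k$ and a threshold that we require $K_k$ to exceed. Whenever $K_k$ has been chosen, use \eqref{basic} and the density of $H_Q$ to pick $\tilde h_k\in H_Q$ with
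\[
|\ip{A(\tilde h_k-h_{K_k}),A\phi}|\le\theta_k\|\phi\|_\rho
\]
for all $\phi$ and all inputs bounded by $B$. Then pick $\alpha_k>0$, less than half of its predecessor, with $k^2\zeta(\alpha_k)|\tilde h_k|_Q\le\theta_k$.

Start with $K_1$ that is $\tau_1$-quiet for $U_0$. Suppose that $K_k$ is $\tau_k$-quiet for $U_{k-1}$. We make three choices in order.
\begin{enumerate}
\item Put $\eta_{k+1}=\min\{\eta_k/2,\ \tau_k/(4K_k)\}$.
\item By Lemma \ref{lem:demod}(c), choose $K_{k+1}$ that is $\tau_{k+1}$-quiet for $U_{k-1}+\eta_kv_{K_k,\omega}$ for all large $\omega$. This fixes $\alpha_{k+1}$ before $\omega_k$.
\item Choose $\omega_k$ large enough for item 2, and for Proposition \ref{prop:sep} with the compact set $\cK_k=\{\phi:|\phi|_Q\le k^2\zeta(\alpha_k)/\alpha_{k+1}\}$.
\end{enumerate}
The pairs converge to a pair $(u,\phi_*)$ within $4\eta_1$ of $(U_0,\Phi_0)$ and within $\tau_k/K_k$ of $(U_k,\Phi_k)$. Thus $h_{K_k}$ $(\gamma_k,\theta_k)$-separates the limit from $\cK_k$ for every $k$.

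\emph{Part (a).} For large $k$, the Gaussian variable $Y_k=\ip{A\tilde h_k,f}$ has mean at least $\gamma_k/2$. Whatever its variance, its density on $[-\gamma_k/4,\gamma_k/4]$ is at most $C/\gamma_k$. Hence, outside an event of probability $C/k^2$,
\[
|Y_k|\ge\gamma_k/k^2=k\theta_k,\qquad Z(\alpha_k)\le k^2\zeta(\alpha_k).
\]
Then $\mu_{\alpha,\sigma}\in\cK_k$ for all $\alpha\in[\alpha_{k+1},\alpha_k]$, and \eqref{normal} gives
\[
k\theta_k\le|Y_k|\le\theta_k(1+2\|\mu_{\alpha,\sigma}\|_\rho)+\theta_k .
\]
So $\|\mu_{\alpha,\sigma}\|_\rho\ge k/2-1$ on this whole interval. A union bound over $k\ge k_0$ proves (a).

\emph{Part (b).} We have $A\psi=A\phi_*\ne0$. For $\alpha\ge\alpha_0$,
\[
\|A(\mu_{\alpha,0}-\psi)\|=\|\alpha(AQA^*+\alpha)^{-1}A\phi_*\|\ge\frac{\alpha_0\|A\phi_*\|}{\alpha_0+\|S\|}.
\]
With \eqref{basic} and (a) at $\sigma=0$, this shows that the oracle error at $\sigma=0$ is positive. The oracle error is always at most $\|\psi\|_\rho$, as one sees by letting $\alpha\to\infty$. So by (a), with probability as close to one as we wish, the infimum can be restricted to $\alpha\ge\alpha_0$ with $\alpha_0$ independent of $\sigma$. On that range, $\|\mu_{\alpha,\sigma}-\mu_{\alpha,0}\|\le\sigma\|Q\|\|A^*\dot W\|/\alpha_0\to0$.
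\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example: the rate of divergence for Sobolev priors}

Let $H_Q=H^s(\cS)$ with an equivalent norm, where $s>1/2$. This includes the Mat\'ern priors. We find the exact worst-case exponent for continuous inputs, and we show that divergence persists for inputs of any finite smoothness.

\begin{theorem}[Sharp exponent]\label{thm:rate}
Consider the model \eqref{model} with the prior $\cN(0,Q)$.
\begin{itemize}
\item[(a)] If $0\le t\le s$ and $\phi_*\in H^t(\cS)$, then $\|\bar\mu_\sigma\|_\rho=O(\sigma^{-(1-t/s)})$ for all continuous inputs.
\item[(b)] Let $0\le t<s$ and let $m\ge0$ be an integer. There are a single input $u\in C^m(\Omega)$, a continuous kernel $\phi_*\in H^t(\cS)$ and a constant $C$ such that, for all small $\sigma$,
\[
\|\bar\mu_\sigma\|_\rho\ge\sigma^{-(s-t)/(s+m)}|\log\sigma|^{-C}.
\]
\end{itemize}
\end{theorem}

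For $m=0$ the exponents agree. The threshold for boundedness is $t=s$, although the draws of a Mat\'ern prior have smoothness below $s-1/2$.

\begin{proof}
(a) Extend $\phi_*$ to $\R$ and cut off its frequencies above $W=\sigma^{-1/s}$. The result $\phi_W$ satisfies $\|\phi_*-\phi_W\|\le CW^{-t}$ and $|\phi_W|_Q\le CW^{s-t}$. The minimizing property of $\bar\mu_\sigma$ gives $|\bar\mu_\sigma|_Q\le CW^{s-t}$.

(b) \emph{The data.} Take $\chi\in C_c^\infty((0.5,0.6))$ with $\int\chi=1$, and $b\in C_c^\infty((0.15,0.45))$ with $b=1$ on $[0.2,0.4]$. Let $J_1,J_2,\dots$ be disjoint intervals in $(0.8,0.9)$, ordered from right to left, with $|J_k|=k^{-2}/20$. Let $\chi_k\in C_c^\infty(J_k)$ be affine copies of one nonzero bump with values in $[0,1]$. With $\nu$ to be chosen, put $\omega_k=2^k$, $\eps_k=(k^{2\nu}/\omega_k)^{s+m}$ and
\[
u(x)=\sum_{k\ge1}\Big[\frac{\chi(x)}{k^2\omega_k^{m}}+\eps_k\chi_k(x)\Big]\cos\omega_kx,\qquad
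\phi_*(r)=\sum_{k\ge1}\frac{(b(r)\sin\omega_kr)'}{k^2\omega_k^{t+1}} .
\]
The first series converges in $C^m$, and the second converges uniformly and in $H^t$. Since $u$ has compact support, convolution with $u$ maps $H^a(\R)$ into $H^{a+m}(\R)$ for every real $a$.

\emph{An upper bound.} Write $\sigma=W^{-(s+m)}$ and $\bar\mu=\bar\mu_\sigma$. Let $\phi_W$ be the partial sum of $\phi_*$ over $\omega_k\le W$. Both $\sT\phi_*$ and $\sT\phi_W$ vanish on the support of $u$, so $A=-\sC_u$ on these two kernels. Hence
\[
\|A(\phi_*-\phi_W)\|\le C\|\phi_*-\phi_W\|_{H^{-m}(\R)}\le CW^{-t-m},\qquad|\phi_W|_Q\le CW^{s-t}.
\]
As in (a), it follows that
\begin{equation}\label{CM}
|\bar\mu|_Q\le CW^{s-t}.
\end{equation}

\emph{The test function.} Let $k$ be the least positive integer with $\omega_k\ge k^\nu W$. For large $W$, we have $\omega_k\le2k^\nu W$ and $k\asymp\log W$. Take the kernel $h=\chi_k'$. Then $\sT h=\chi_k$, and $\sC_uh=0$ on $\Omega$ because $h$ and $u$ are both supported to the right of $1/2$. So $Ah=\eps_kz$, where $z(y)=\chi_k(y)^2\cos\omega_ky$. The expectation of \eqref{normal} becomes
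\begin{equation}\label{test}
\ip{z,u\,\sT\bar\mu}=-\ip{z,\sC_u\phi_*}+\ip{z,\sC_u\bar\mu}-\sigma^2\eps_k^{-1}\ip{h,\bar\mu}_Q .
\end{equation}
There is an exponent $p$, depending only on $s$ and $m$, such that $\|z\|_{H^{-s-m}(\R)}\le Ck^p\omega_k^{-s-m}$ and $|h|_Q\le Ck^p$. Also $\sigma^2/\eps_k\le C\omega_k^{-s-m}$. Extend $\bar\mu$ to $H^s(\R)$ and use \eqref{CM}. The last two terms of \eqref{test} are then bounded in absolute value by
\[
Ck^p\omega_k^{-s-m}W^{s-t}\le Ck^{p-\nu(s-t)}\omega_k^{-m-t}.
\]
We fix $\nu$ with $\nu(s-t)>p+6$.

Only the part $u_\chi$ of $u$ that carries the factor $\chi$ contributes to $\ip{z,\sC_u\phi_*}$, and $b=1$ at all the relevant differences $y-x$. Thus
\[
\ip{z,\sC_u\phi_*}=\sum_jj^{-2}\omega_j^{-t}\operatorname{Re}\big[\overline{\hat z(\omega_j)}\,\hat u_\chi(\omega_j)\big].
\]
Here $\hat z(\omega_j)=\frac12\delta_{jk}\int\chi_k^2$ and $\hat u_\chi(\omega_k)=\frac12k^{-2}\omega_k^{-m}$, up to errors that decay faster than any power of $\omega_k$, uniformly in $j$. So the sum is at least $ck^{-6}\omega_k^{-m-t}$. Since $|u|\le\eps_k$ on $J_k$, equation \eqref{test} yields
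\begin{equation}\label{large}
\sup_{J_k}|\sT\bar\mu|\ge ck^{-6}\omega_k^{-m-t}/\eps_k\ge ck^{-6-2\nu(s+m)}W^{s-t}.
\end{equation}

\emph{Passing to $L^2_\rho$.} Let $r_1=\inf J_1$. We claim that $\rho(r)\ge c|r|$ for $|r|\le r_1$. The function $\rho$ is even and continuous. Pick $\xi\in(0,1)$ with $\hat u(\xi)\ne0$. For $0<r\le0.1$,
\[
\rho(r)=\|u-u(\cdot-r)\|_{L^1(\R)}\ge|\hat u(\xi)||1-e^{-i\xi r}|\ge cr .
\]
If $\rho(r)=0$ for some $r\in[0.1,r_1]$, then $u(y)=u(y-r)$ on $[r,1]$. As $u=0$ on $[0,1/2]$, this forces $u=0$ on $J_1$, which is false. This proves the claim.

For $y\in J_k$, split the integral $\sT\bar\mu(y)=\int_{y-1}^y\bar\mu$ at $|r|=W^{t-s}$. Use \eqref{CM} and $H^s\subset L^\infty$ on the inner part, and the Cauchy--Schwarz inequality on the outer part. This gives $|\sT\bar\mu(y)|\le C+C\sqrt{\log W}\,\|\bar\mu\|_\rho$. Comparison with \eqref{large} finishes the proof.
\end{proof}

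\subsection{Example: the integral operator}\label{sec:integral}

The integral operator, which is the continuous test case in \cite{CLLW}, has no term $u\,\sT\phi$. A weaker form of demodulation still occurs at the edge of the observation window. Against it, we use the finiteness of $\operatorname{Tr}Q$ in place of compactness.

Take the two inputs $1$ and $u$, so that $A=(\sT,\sC_u)$, where $u$ belongs to
\[
\mathcal U=\{u\in C(\Omega):u(0)=0,\ u(1-x)=-u(x)\}.
\]
The exploration density is now $\rho(r)=\int_{\Omega_r}(1+|u(y-r)|)dy$. It is comparable to $w$, so $L^2_\rho=X$.

\begin{theorem}[Instability for the integral operator]\label{thm:int}
Let $\cN(0,Q)$ be any non-degenerate Gaussian prior on $X$. For every $u$ in a dense $G_\delta$ subset of $\mathcal U$, the map $A=(\sT,\sC_u)$ is injective, and $\limsup_{\sigma\to0}\|\bar\mu_\sigma\|_\rho=\infty$ for all $\phi_*$ in a dense $G_\delta$ subset of $X$.
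\end{theorem}

The proof is in Appendix \ref{app}.

\subsection{Limitations of the results}

Theorem \ref{thm:all} concerns priors that do not depend on $\sigma$, and Theorem \ref{thm:oracle} lets only the scale depend on it. Priors whose shape changes with $\sigma$ are not covered. Neither is the white noise prior behind ridge regression, which is not a probability measure on $X$.

The instability is infinite-dimensional, so it does not conflict with the stability of fixed discrete problems in \cite[Sect.~5.2]{CLLW}. Genericity is meant in the sense of category, and we make no claim about random inputs. The design in Theorem \ref{thm:rate}(b), unlike Example \ref{ex}, is not identifiable. For the integral operator, we do not know whether some non-Gaussian prior is stable for all inputs.

\section{Conclusion}\label{sec:conc}

The stability theorem for the data-adaptive RKHS prior has no counterpart for a fixed non-degenerate prior. The risk found in \cite{CLLW} survives the removal of finite rank, commutativity, the null space error and Gaussianity. For Gaussian priors, an exact model only lowers the worst growth from $\sigma^{-2}$ to $\sigma^{-1}$, and Sobolev priors attain the latter up to logarithms. The cause is that a fixed prior is essentially confined to a compact set, while the data can couple arbitrarily high frequencies to the resolved ones.

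\appendix
\section{Proof of Theorem \ref{thm:int}}\label{app}

Write $\bar\mu_\sigma=P\phi_*$, where $P=P_{u,\sigma}=QA^*(AQA^*+\sigma^2)^{-1}A$. Then
\begin{equation}\label{P}
L(I-P)=\sigma^2A^*(AQA^*+\sigma^2)^{-1}A\ \text{ is self-adjoint},\qquad QL(I-P)=\sigma^2P .
\end{equation}
Let $s_n(x)=\sin2\pi nx$ and $e_n(x)=\cos2\pi nx$. By Fej\'er's theorem, the $s_n$ span a dense subspace of $\mathcal U$. The null space of $\sT$ consists of the $1$-periodic kernels with mean zero, on which $\sC_u$ acts by periodic convolution. So the null space of $A$ is the closed span of those $s_n,e_n$ for which the $n$-th sine coefficient of $u$ vanishes. In particular, $A$ is injective on a dense $G_\delta$ set.

The sets $\{u:\sup_{\sigma\le1}\|P_{u,\sigma}\|\le M\}$ are closed, and $P_{u,\sigma}$ is bounded for $\sigma$ away from zero. By the theorems of Baire and Banach--Steinhaus, it suffices to show that these sets have empty interior.

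Suppose that one of them contains the closed ball of radius $2\eta$ about $u_0$. We may assume that $u_0$ is a sine polynomial. Subtracting $u_0'(0)s_n/(2\pi n)$ with $n$ large, and reducing $\eta$, we may also assume that $u_0'(0)=0$. Let $A_0=(\sT,\sC_{u_0})$, and let $m$ exceed the degree of $u_0$. The kernel $h_0=-2s_m$ satisfies $A_0h_0=0$ and $\sC_{s_m}h_0=e_m$.

\paragraph{Step 1: $h_0=Qq$ for some $q\in X$.} Take $u$ in the ball with all sine coefficients nonzero except the $m$-th. The null space of $A$ is then $V_m=\operatorname{span}\{s_m,e_m\}$. For $\phi\in H_Q$, the Tikhonov solutions $P\phi$ converge in $H_Q$ to $\phi-\Pi\phi$ as $\sigma\to0$, where $\Pi$ is the $H_Q$-orthogonal projection onto $V_m\cap H_Q$. Since $P$ vanishes on $V_m$,
\[
\|\phi-\Pi\phi\|\le M\|\phi-\psi\|,\qquad\phi\in H_Q,\ \psi\in V_m .
\]
Letting $\phi\to\psi$ shows that $V_m\subset H_Q$. Taking $\psi=0$ shows that $\Pi$ is bounded in the norm of $X$. As $V_m$ is finite-dimensional, $|\ip{h_0,\phi}_Q|=|\ip{h_0,\Pi\phi}_Q|\le C\|\phi\|$. The Riesz representative $q$ of this functional satisfies $h_0=Qq$.

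\paragraph{Step 2: a corrector.} We find a kernel $h_1$ of bounded variation such that $(F,z)=(0,e_m)+A_0h_1$ satisfies
\begin{equation}\label{corr}
A_0^*(F,z)=0,\quad z\in C^1(\Omega),\qquad\text{and}\qquad\|h_1\|\to0,\quad z(0)\to1\quad\text{as }m\to\infty .
\end{equation}
Extend $u_0$ periodically, and let $\mathcal T$ be the finite-dimensional span of its translates. Put $VF(y)=\int_0^yu_0'(y-r)F(r)dr$. For bounded $\phi$, we have $(\sT\phi)'(r)=\phi(r)-\phi(r-1)$, and therefore
\[
\sC_{u_0}\phi(y)=\int_{-1}^0\phi(r)u_0(y-r)dr+\int_0^y(\sT\phi)'(r)u_0(y-r)dr .
\]
Integration by parts shows that $\sC_{u_0}\phi-V\sT\phi\in\mathcal T$. So the range of $A_0$ lies in the closed subspace
\[
\mathcal R=\{(F,VF+c):F\in L^2(\Omega),\ c\in\mathcal T\}.
\]

Let $-(F,VF+c)$ be the orthogonal projection of $(0,e_m)$ onto $\mathcal R$, and put $z=e_m+VF+c$. Then $(F,z)\perp\mathcal R$, which gives $A_0^*(F,z)=0$ and $F=-V^*z$. Since $e_m\perp\mathcal T$,
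\[
\|F\|^2+\|VF+c\|^2=-\ip{V^*e_m,F}.
\]
As $V$ is compact, $F\to0$ and $c\to0$ when $m\to\infty$. Hence $z(0)=1+c(0)\to1$, and $z\to0$ weakly. Because $u_0'(0)=0$, we have $F'(r)=\int_r^1u_0''(y-r)z(y)dy$. It follows that $z\in C^1$, $F\in C^2$ and $\|F\|_{C^1}\to0$.

The kernel $F(0)+F'\mathbf 1_{[0,1]}$ is mapped to $F$ by $\sT$. On $\mathcal T$, the map $\sT$ vanishes and $\sC_{u_0}$ is a bijection. Adding to this kernel a suitable element of $\mathcal T$, which tends to zero, gives $h_1$ with $A_0h_1=(F,VF+c)$. This proves \eqref{corr}.

\paragraph{Step 3: a broadband input.} Now fix $m$ and let the integer $W$ tend to infinity. Take a nonzero $a\in C_c^\infty((1/4,3/4))$ with $0\le a\le1$ and $a(1-x)=a(x)$. For signs $\xi_n=\pm1$, put
\[
v=\frac\eta W\,a\sum_{W\le n<2W}\xi_ns_n\in\mathcal U,\qquad p=\sC_v^*z .
\]
For all signs, $\|v\|_\infty\le\eta$, $\|\hat v\|_\infty=O(W^{-1})$, and $\|v\|_{H^j(\R)}=O(W^{j-1/2})$ for every integer $j$.

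If $\tilde v$ is supported in $[1/4,3/4]$, then $\sC_{\tilde v}$ involves the kernel only where $w\ge1/4$. For $\tilde z\in C^1(\Omega)$, the Fourier transform of $\tilde z\mathbf 1_\Omega$ is $O((1+|\xi|)^{-1})$. So Plancherel's theorem gives
\begin{equation}\label{planch}
\|\sC_{\tilde v}\|\le2\|\hat{\tilde v}\|_\infty,\qquad\|\sC_{\tilde v}^*\tilde z\|\le C(\tilde z)\|\tilde v\|_{H^{-1}(\R)} .
\end{equation}
By the second bound, $(n\,\sC_{as_n}^*z)_{n\ge1}$ is a Bessel sequence in $X$. Hence
\[
\sum_nn^2\|Q^{1/2}\sC_{as_n}^*z\|^2\le C\operatorname{Tr}Q<\infty .
\]
For independent uniform signs, this gives $\E\|Q^{1/2}p\|^2=o(W^{-4})$. Also, $W\|v\|^2$ is bounded and its mean tends to $\eta^2\|a\|^2/2$. We can therefore fix signs, for each large $W$, such that
\begin{equation}\label{signs}
\|Q^{1/2}p\|=o(W^{-2}),\qquad\|v\|^2\ge c_0/W,\qquad c_0=\eta^2\|a\|^2/4 .
\end{equation}

\paragraph{Step 4: a matched kernel.} Fix $\delta>0$, and put
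\[
\sigma=\delta W^{-3/2},\qquad u=u_0+\sigma s_m+v,\qquad\phi(r)=W^{-1/2}v'(-r).
\]
For large $W$, the input $u$ lies in the ball, so $\|P\|\le M$. Also $\|\phi\|=O(1)$.

Let $R(y)=\int v(x-y)v(x)dx$. Then $\sC_v\phi=-W^{-1/2}R'$, $R(1)=0$ and $\|R\|\le\|\hat v\|_\infty\|v\|=O(W^{-3/2})$. For $\tilde z\in H^1(\Omega)$, integration by parts gives
\begin{equation}\label{edge}
\ip{\tilde z,\sC_v\phi}=W^{-1/2}\|v\|^2\,\tilde z(0)+O(W^{-2})\|\tilde z'\| .
\end{equation}

We next bound $A\phi$ and $L\phi$. We have $\sT\phi=-W^{-1/2}v$ and $\|\sT^*v\|=\|\sC_v^*1\|$. The Fourier transform of $u_0\mathbf 1_\Omega$ is $O((1+|\xi|)^{-2})$, as is that of $s_m\mathbf 1_\Omega$. Together with \eqref{planch}, these facts give
\[
\|\sT\phi\|+\|\sC_v\phi\|=O(W^{-1}),\qquad
\|\sT^*\sT\phi\|+\|\sC_{u-v}\phi\|+\|\sC_{u-u_0}^*\sC_v\phi\|=O(W^{-2}).
\]
The only remaining part of $L\phi$ is $\sC_{u_0}^*\sC_v\phi$. Since $u_0(0)=u_0(1)=0$, we have $(\sC_{u_0}\psi)'=\sC_{u_0'}\psi$, so $\sC_{u_0}$ maps $X$ boundedly into $H^1(\Omega)$. Applying \eqref{edge} to $\tilde z=\sC_{u_0}\psi$, we obtain
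\begin{equation}\label{Lphi}
\|A\phi\|=O(W^{-1}),\qquad\|L\phi\|\le(C_0+o(1))W^{-3/2},
\end{equation}
where $C_0$ is independent of $m$ and $\delta$.

\paragraph{Step 5: the contradiction.} We compute $\ip{Lh,(I-P)\phi}$ in two ways for $h=\sigma^{-1}h_0+h_1$. The constants in $O(\sigma)$ below may depend on $m$, but not on $\delta$ once $W$ is large.

The $m$-th sine coefficient of $v$ decays faster than any power of $W$. Hence
\[
Ah=(F,z)+(0,\sC_vh_1)+O(\sigma).
\]
As $h_1$ has bounded variation, $\|h_1*v\|_{H^j(\R)}=O(W^{j-3/2})$. So $W^{3/2}\sC_vh_1$ is bounded and tends weakly to zero. Since $A_0^*$ is compact and $\|A-A_0\|\to0$, we get $A^*(0,\sC_vh_1)=o(W^{-3/2})$. With \eqref{corr}, this gives $Lh=p+O(\sigma)+o(W^{-3/2})$.

By \eqref{apriori}, \eqref{signs} and \eqref{Lphi},
\[
|\ip{p,P\phi}|\le\|Q^{1/2}p\|\,\|A\phi\|/\sigma=o(W^{-3/2}).
\]
Take $m$ large enough that $z(0)>0$. Applying \eqref{edge} to $\ip{p,\phi}=\ip{z,\sC_v\phi}$, we find
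\[
\ip{Lh,(I-P)\phi}\ge c_0z(0)W^{-3/2}-O(\sigma)-o(W^{-3/2}).
\]
On the other hand, \eqref{P} and Step 1 give
\[
\ip{Lh,(I-P)\phi}=\sigma\ip{q,P\phi}+\ip{(I-P)h_1,L\phi}\le O(\sigma)+(M+1)\|h_1\|\|L\phi\| .
\]
Multiply by $W^{3/2}$, let $W\to\infty$, and then let $\delta\to0$. We obtain $c_0z(0)\le C_0(M+1)\|h_1\|$. For large $m$, this contradicts \eqref{corr}. \qed

\end{document}
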